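# Resilience Without Slowdown: Optimal Convex Federated Learning under Unknown and Non-Stationary Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in a federated system are available with probabilities that differ between devices, change over time and are hidden from the server. Existing methods correct the resulting bias, but their guarantees are slower than those attainable with known probabilities. We show that for convex losses this slowdown is unnecessary. Suppose that each of $m$ clients is independently available with average probability at least $\delta$ in every block of $P$ rounds, and that an adaptive adversary may add any other clients. We propose FedTAS, which screens the clients' tangent planes and never estimates an availability probability. For strongly convex local objectives with condition number $\kappa$ and exact local oracles, it reaches a small error $\varepsilon$ in $O(\mathcal T\log(1/\varepsilon))$ rounds, where

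$$
\mathcal T=\frac1\delta+\Big(P+\frac1{\delta\sqrt m}\Big)\sqrt\kappa .
$$

This matches, up to a universal constant, a lower bound for zero-respecting algorithms that know every probability and have unlimited local computation. For $P=1$ and $m\ge\delta^{-2}$, the cost is $\sqrt\kappa+1/\delta$ rather than $\sqrt\kappa/\delta$. With $s$ stochastic gradients of variance $\sigma^2$ per available client and round, and strong convexity $\mu$, we obtain $\widetilde O(\mathcal T+\sigma^2/(\mu ms\delta\varepsilon))$ rounds, which is optimal up to logarithms. No bound on data heterogeneity is needed.

## 1 Introduction

Federated learning trains a model on data that stay on the clients' devices (McMahan et al., 2017). The server usually cannot choose which devices are online. Availability depends on charging habits, coverage and time zones, and it is often correlated with the local data. Averaging the updates that arrive therefore optimizes the wrong objective.

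Xiang et al. (2024, 2026) study a general form of this problem. Client $i$ is available in round $t$ with an unknown probability $p_i^t$, whose average over each block of $P$ rounds is at least $\delta$. Their algorithm FedSWE converges to a stationary point of the correct objective, and in experiments it competes with a baseline that is given the probabilities. Their bound involves a mixing estimate that is exponential in $P$, and they derive linear speedup in special cases. This leaves a basic question:

> Can an algorithm that does not know the availability dynamics be as fast as the best algorithm that does?

The question is unresolved even for strongly convex objectives with exact gradients and $P=1$. A server that knows $p_i^t$ can thin the available clients to a uniform sample and run an accelerated variance-reduced method. A server that does not know them can wait for every client before each Nesterov step. Table 1 shows that these guarantees differ by a factor as large as $1/\delta$. We know of no published bound for unknown non-stationary probabilities that improves on waiting.

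| Method | Needs $p_i^t$ | Rounds |
|---|---|---|
| Delay-tolerant aggregation (Mishchenko et al., 2018) | No | $\kappa/\delta$ |
| Nesterov's method, waiting for all clients | No | $\sqrt\kappa/\delta$ |
| Mini-batch Katyusha (Allen-Zhu, 2018) | Yes | $1/\delta+\sqrt\kappa+\sqrt{\kappa/m}/\delta$ |
| **FedTAS (Theorem 2)** | **No** | $1/\delta+\sqrt\kappa+\sqrt{\kappa/m}/\delta$ |

*Table 1: Round complexity for $P=1$, without logarithmic factors. A pass over all clients is charged $\widetilde O(1/\delta)$ rounds.*

We answer the question affirmatively for convex losses. The available clients always contain a uniform sample, although the server cannot identify it. We design an update whose progress can be bounded through *every* subset of the available clients, and hence through this hidden sample.

**Contributions.**

- In Section 5, we propose FedTAS. It is a single-loop deterministic method that uses one function value and one gradient per participating client.
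- In Sections 6.2–6.4, we prove that it keeps Nesterov's rate whenever each client has a chance of order $\kappa^{-1/2}+m^{-1/2}$ of taking part in each iteration. Any additional participation may be adversarial. Given a round budget, the algorithm needs neither $\delta$ nor $P$.
- In Section 6.4, we also obtain acceleration and linear speedup together for stochastic gradients, for all $\delta$ and $P$. We extend the method to convex and weakly convex objectives.
- In Section 6.5, we give matching lower bounds for the strongly convex results. They hold even when the probabilities are known.

The server must see the individual messages of the current participants and solve a quadratic program over them. For general non-convex objectives, our bound is no better than that of waiting for all clients.

## 2 Related Work

### 2.1 Client availability

**(i) Known sampling.** SAGA (Defazio et al., 2014), Katyusha (Allen-Zhu, 2018) and random gradient extrapolation (Lan and Zhou, 2018) use the sampling law to construct their gradient estimates. They provide the rates that we aim to match.

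**(ii) Unknown availability.** Wang and Ji (2022) and Crawshaw and Liu (2024) treat participation that is balanced over windows. Wang and Ji (2024) estimate stationary probabilities online. Ying et al. (2025) prove linear convergence of an unaccelerated method under unknown stationary probabilities. Other methods reuse stale updates (Mishchenko et al., 2018; Gu et al., 2021; You and Pu, 2025), with bounds governed by the delays. FedSWE instead multiplies each update by the time since the client last appeared, and mixes models through the server.

### 2.2 Lower models and semi-random problems

Keeping one affine minorant per component is the basis of SDCA (Shalev-Shwartz and Zhang, 2013) and MISO (Mairal, 2015). Optimizing the combination of minorants appears in accelerated bundle methods (Lan, 2015), optimal quadratic averaging (Drusvyatskiy et al., 2018) and asynchronous bundle methods (Iutzeler et al., 2020). Chadha et al. (2022) accelerate truncated models under i.i.d. sampling. We build on these ideas. Our contribution is the screening rule and the potential function that give the optimal mini-batch rate without an identifiable sample.

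An adversary that only adds apparently helpful input is the monotone adversary of Blum and Spencer (1995) and Feige and Kilian (2001). It can make a problem strictly harder (Moitra et al., 2016). Kelner et al. (2023) overcome it in sparse recovery by choosing weights that certify progress, which is close in spirit to our approach.

**Notations.** Norms are Euclidean, $[m]=\{1,\dots,m\}$, and a bar denotes an average over all $m$ clients. The *tangent* of $g$ at $y$ is the affine function $g(y)+\langle\nabla g(y),\cdot-y\rangle$. An affine function $u$ is stored as $d+1$ numbers, and $\nabla u$ is its slope. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters.

## 3 Problem Formulation

A server and $m$ clients minimize

$$
F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad x\in\mathbb R^d,
$$

from a point $x^0$ with $F(x^0)-F^\star\le\Delta$. In round $t$, each client in a set $\mathcal A^t$ can receive a message, compute and reply. Let $\mathcal F^t$ contain everything determined before availability in round $t$ is drawn.

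**Assumption 1.** There are random sets $\mathcal S^t\subseteq\mathcal A^t$ and numbers $p_i^t$ such that:

1. $\mathcal S^t$ is independent of $\mathcal F^t$ and contains each client $i$ independently with probability $p_i^t$;
2. $\frac1P\sum_{t=nP}^{(n+1)P-1}p_i^t\ge\delta>0$ for all $i\in[m]$ and all integers $n\ge0$.

The algorithm observes neither $\mathcal S^t$ nor $p_i^t$.

**Remark 1.** The model of Xiang et al. (2026) is the case $\mathcal A^t=\mathcal S^t$. Here the extra clients may depend on the data, the current model, the history and $\mathcal S^t$ itself.

This covers many correlated processes. Suppose that client $i$ is available with conditional probability $\pi_i^t\ge p_i^t$, given the past and the current status of clients $1,\dots,i-1$. Retaining each available client with probability $p_i^t/\pi_i^t$ produces the required set $\mathcal S^t$.

## 4 Reweighting Cannot Remove the Bias of a Single Round

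The usual analysis of accelerated variance reduction needs an unbiased gradient estimate in each iteration. Weights computed from availability cannot supply one.

**Example 1.** Let the weight $w_i^t$ be any function of $\mathcal A^0,\dots,\mathcal A^t$. Consider two independent availability processes that differ only in one probability, $p_i^t=\delta$ or $p_i^t=2\delta$. In both,

$$
\mathbb E\big[w_i^t\mathbf 1\{i\in\mathcal A^t\}\big]=p_i^t\,\mathbb E\big[w_i^t\mid i\in\mathcal A^t\big],
$$

and the conditional expectation is the same. The expected weight therefore cannot equal $1/m$ under both processes.

The echoing in FedSWE equalizes weights over time, which suits small steps. Momentum is more sensitive: periodic changes in the sampled data can make it diverge (Banman et al., 2022).

We replace unbiasedness by an inequality. For any real numbers $e_i$ and any $S\subseteq C$,

$$
\sum_{i\in C}\max\{e_i,0\}\ \ge\ \sum_{i\in S}e_i. \tag{1}
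$$

If $C$ is the observed cohort and the left side measures the progress of an iteration, the analysis may take $S$ to be the hidden sample. The difficulty is that the value of one client's update depends on which other updates are accepted. The next section resolves this dependence.

## 5 Federated Tangent Screening (FedTAS)

We state the algorithm for

$$
\Phi=f+r,\qquad f=\frac1m\sum_{i=1}^mf_i,\qquad r(x)=\frac\mu2\|x-c\|^2, \tag{2}
$$

where each $f_i$ is convex and $L$-smooth, and $\kappa=L/\mu\ge1$. Client $i$ keeps an affine function $a_i\le f_i$. The server keeps their average $\bar a$, another affine function $b\le f$, and a model $x$. A superscript $+$ denotes the value in the next iteration.

**Algorithm 1 (FedTAS).**

*Inputs:* $x^0$, the number of iterations $K$, a window length $W$, and parameters $q,\alpha$. Set $\eta=\alpha(2-q)/q$.

*Roll call.* When it first appears, each client sets $a_i$ to the tangent of $f_i$ at $x^0$ and reports it. Once all have reported, the server sets $b=\bar a$ and $x=x^0$.

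*Repeat $K$ times:*

1. The server computes $z=\arg\min\{\eta\bar a+(1-\eta)b+r\}$ and $y=(1-\alpha)x+\alpha z$.
2. For $W$ rounds, it offers $y$ to the available clients. Each computes the tangent $h_i$ of $f_i$ at $y$ and reports $u_i=h_i-a_i$ once. Let $C$ be the cohort of reporting clients.
3. The server sets
$$
b^+=(1-\alpha)b+\alpha\bar a,\qquad z^\circ=\arg\min\{\eta\bar a+(1-\eta)b^++r\},\qquad x^\circ=(1-\alpha)x+\alpha z^\circ .
$$
4. It finds a maximizer $\theta\in[0,1]^C$ of
$$
\sum_{i\in C}\theta_i\big(u_i(x^\circ)+\eta u_i(z^\circ)\big)-\frac{\eta(\alpha+\eta)}{2\mu m}\Big\|\sum_{i\in C}\theta_i\nabla u_i\Big\|^2. \tag{3}
$$
5. Set $a_i^+=a_i+\theta_iu_i$ for $i\in C$, and $a_i^+=a_i$ otherwise. The server updates $\bar a$ and sets
$$
z^+=z^\circ-\frac{\eta}{\mu m}\sum_{i\in C}\theta_i\nabla u_i,\qquad x^+=(1-\alpha)x+\alpha z^+ .
$$

*Output* $x$.

The point $z^+$ in step 5 is exactly the minimizer in step 1 of the next iteration.

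### 5.1 Local and global minorants

Each $a_i^+$ is a convex combination of $a_i$ and a tangent of $f_i$, so $a_i\le f_i$ at all times. Likewise, $b\le f$. For $\eta\le1$, it follows that

$$
M:=\eta\bar a+(1-\eta)b\le f,\qquad D:=\min(M+r)\le\Phi^\star . \tag{4}
$$

This holds for every availability pattern. A frequent client can improve its minorant, but it cannot gain weight in $M$.

The function $b$ gives the server a weight of its own. It adapts the global moving average of Xiang et al. (2026) from models to minorants.

### 5.2 Screening

Define the *score* of client $i$ at the new iterates by

$$
e_i=u_i(x^+)+\eta u_i(z^+).
$$

**Proposition 1.** For every $i\in C$, we have $\theta_ie_i=\max\{e_i,0\}$.

*Proof.* The derivative of (3) with respect to $\theta_i$ is

$$
u_i(x^\circ)+\eta u_i(z^\circ)+(\alpha+\eta)\langle\nabla u_i,z^+-z^\circ\rangle=e_i .
$$

At a maximizer, $e_i>0$ forces $\theta_i=1$, and $e_i<0$ forces $\theta_i=0$. ∎

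Thus the acceptance decisions are correct at the point that they jointly produce.

### 5.3 Memory and communication

A participant uploads $d+1$ numbers. It can receive $\theta_i$ at its next contact, so it stores at most two affine functions. Between iterations, the server stores $O(d)$ numbers and at most one pending scalar per client. During an iteration, it also holds the $|C|$ messages. Problem (3) has the form of the dual of a linear support vector machine with $|C|$ examples.

## 6 Convergence Analysis

### 6.1 Assumptions

We consider two oracle models. Neither restricts the dissimilarity of the local gradients.

**Assumption 2 (exact local oracles).** Each $F_i$ is $L$-smooth and $\mu$-strongly convex. An available client can evaluate $F_i$ and $\nabla F_i$ at one point per round.

This is problem (2) with $c=0$ and $f_i=F_i-r$.

**Assumption 3 (stochastic local oracles).** The objective $F$ is $\mu$-strongly convex, and $F_i(x)=\mathbb E\,\ell_i(x;\xi)$. Each $\ell_i(\cdot;\xi)$ is convex and $L$-smooth, and

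$$
\mathbb E\|\nabla\ell_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2\quad\text{for all }x.
$$

In each round, an available client can evaluate the loss and its gradient on $s$ fresh independent samples or stored samples.

In both models, let $\kappa=L/\mu$ and

$$
\mathcal T=\frac1\delta+\Big(P+\frac1{\delta\sqrt m}\Big)\sqrt\kappa .
$$

### 6.2 The Hidden Cohort

**Definition 1.** An iteration is *$(q,\omega)$-covered* if, conditionally on the past, there is a random set $S\subseteq C$ with $\Pr(i\in S)=q$ for all $i$, and

$$
\mathbb E\Big\|\frac1{qm}\sum_{i\in S}v_i-\bar v\Big\|^2\le\frac\omega m\sum_{i=1}^m\|v_i\|^2
$$

for all fixed vectors $v_1,\dots,v_m$.

**Lemma 1.** Suppose that Assumption 1 holds. Let $0<q\le1/2$, $\nu=\lceil\delta P\rceil$ and $W\ge10P+2q/\delta$. In any window of $W$ rounds, the clients that are available at least $\nu$ times contain a set $S$ that is independent of the past and includes each client independently with probability $q$. In particular, the iteration is $(q,1/(qm))$-covered.

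The proof is in Appendix A. Repeated appearances are needed only for stochastic gradients.

### 6.3 Potential Function Construction

We use the potential

$$
\Lambda=\big(\Phi(x)-D\big)+\big(f(x)-\bar a(x)\big).
$$

The first term is a duality gap. The second measures the error of the clients' minorants at the current model. By (4), $\Lambda\ge\Phi(x)-\Phi^\star$. After the roll call, $M=\bar a$ is the tangent of $f$ at $x^0$, so

$$
\Lambda_0=\frac{\|\nabla\Phi(x^0)\|^2}{2\mu}. \tag{5}
$$

For the analysis, define $h_i$ and $u_i$ for absent clients as well.

**Lemma 2 (descent lemma).** Let $q\in(0,1]$ and $0<\alpha\le\min\{q/4,\,1/(3\sqrt\kappa)\}$. For any cohort $C$ and any $S\subseteq C$, define the affine function $\chi=\frac1{qm}\sum_{i\in S}u_i-\bar u$. Then

$$
\Lambda^+\le(1-\alpha)\Lambda-\frac{3q}{16Lm}\sum_{i=1}^m\|\nabla u_i\|^2+\frac{4\alpha^2}\mu\|\nabla\chi\|^2-q\big(\chi(y)+\eta\chi(z)\big). \tag{6}
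$$

The proof is in Appendix B. Inequality (6) is deterministic, and its right side does not depend on $C\setminus S$. This is why the additional clients may be chosen adversarially.

### 6.4 Main Convergence Results

**Theorem 1 (contraction).** Suppose that every iteration is $(q,\omega)$-covered and

$$
0<\alpha\le\min\Big\{\frac q4,\ \frac1{3\sqrt\kappa},\ \frac15\sqrt{\frac q{\omega\kappa}}\Big\}.
$$

Then $(1-\alpha)^{-k}\Lambda_k$ is a nonnegative supermartingale. In particular,

$$
\mathbb E\,\Phi(x^K)-\Phi^\star\le e^{-\alpha K}\,\frac{\|\nabla\Phi(x^0)\|^2}{2\mu}.
$$

*Proof.* Apply Lemma 2 to the set $S$ of Definition 1. The points $y,z$ and all functions $u_i$ are determined before the window starts. Hence $\chi(y)$ and $\chi(z)$ have conditional mean zero, and the conditional mean of $\|\nabla\chi\|^2$ is at most $\frac\omega m\sum_i\|\nabla u_i\|^2$. Since

$$
\frac{4\alpha^2\omega}\mu\le\frac{4q}{25L}\le\frac{3q}{16L},
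$$

the conditional mean of $\Lambda^+$ is at most $(1-\alpha)\Lambda$. Now use (5). ∎

By Ville's inequality, with probability at least $1-\beta$, the bound $\Phi(x^k)-\Phi^\star\le e^{-\alpha k}\Lambda_0/\beta$ holds for all $k$ simultaneously.

For $\omega=1/(qm)$, the conditions of Theorem 1 are met by

$$
q=\frac1{2\sqrt{\min\{\kappa,m\}}},\qquad\alpha=\frac1{10\sqrt\kappa}. \tag{7}
$$

These parameters do not involve availability. Only the window must be long enough.

**Theorem 2 (optimal round complexity).** Suppose that Assumptions 1 and 2 hold, and let $0<\varepsilon\le\Delta$. Given a budget of $T$ rounds, run FedTAS with (7) and

$$
K=\big\lceil10\sqrt\kappa\log(2\kappa\Delta/\varepsilon)\big\rceil,\qquad W=\lfloor T/(2K)\rfloor .
$$

Allot $\lfloor T/2\rfloor$ rounds to the roll call, and output $x^0$ if it is incomplete. There is a universal constant $C_0$ such that the output satisfies $\mathbb EF(x)-F^\star\le\varepsilon$ whenever

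$$
T\ge C_0\,\mathcal T\log(2m\kappa\Delta/\varepsilon).
$$

**Remark 2 (correlated outages).** Suppose that the indicators of $\mathcal S^t$ are independent only between fixed groups of at most $g$ clients. By the Cauchy–Schwarz inequality within each group, the windows of Lemma 1 are then $(q,g/(qm))$-covered. Theorem 2 holds with $m/g$ in place of $m$ in (7) and in $\mathcal T$.

For stochastic gradients, we use FedTAS to solve proximal problems on fresh mini-batches. The outer loop combines minibatch-prox (Wang et al., 2017) with proximal acceleration (Lin et al., 2015). It uses $\delta$ and $P$, as the step sizes of FedSWE do, but it does not use $p_i^t$.

**Theorem 3 (acceleration with linear speedup).** Suppose that Assumptions 1 and 3 hold, and let $0<\varepsilon\le\Delta$. The method of Appendix D achieves $\mathbb EF(x)-F^\star\le\varepsilon$ within

$$
\widetilde O\Big(\mathcal T+\frac{\sigma^2}{\mu\,ms\delta\,\varepsilon}\Big)
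$$

rounds.

**Remark 3 (linear speedup).** The quantity $ms\delta$ is the average number of samples per round that Assumption 1 guarantees. The noise term is inversely proportional to it and does not depend on $P$.

The next two corollaries remove strong convexity. Both are under Assumption 1.

**Corollary 1 (convex objectives).** Suppose that Assumption 3 holds without strong convexity, and that $F$ has a minimizer within distance $R$ of $x^0$. For $\varepsilon\le LR^2$, expected error $\varepsilon$ is attained within

$$
\widetilde O\Big(\frac1\delta+\Big(P+\frac1{\delta\sqrt m}\Big)\sqrt{\frac{LR^2}\varepsilon}+\frac{\sigma^2R^2}{ms\delta\varepsilon^2}\Big)
$$

rounds.

**Corollary 2 (non-convex objectives).** Suppose that the local oracles are exact, each $F_i$ is $L$-smooth, and each $F_i+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le L$. A point with $\mathbb E\|\nabla F(x)\|^2\le\varepsilon^2$ is found within

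$$
\widetilde O\Big(\Big(1+\frac{\rho\Delta}{\varepsilon^2}\Big)\Big(\frac1\delta+\Big(P+\frac1{\delta\sqrt m}\Big)\sqrt{\frac L\rho}\Big)\Big)
$$

rounds.

When $m\ge L/\rho$, the coefficient of $1/\delta$ depends on the negative curvature $\rho$, and on $L$ only through logarithms.

### 6.5 Knowing the Probabilities Does Not Help

For the lower bound, the algorithm is told all $p_i^t$, and $\mathcal A^t=\mathcal S^t$. In each round, an available client may receive everything the server knows and report everything it learns. Under Assumption 2, it may also make arbitrarily many oracle calls.

Take $x^0=0$. An algorithm, possibly randomized, is *zero-respecting* if every query and the output are supported on coordinates where some gradient already known to that party is nonzero (Carmon et al., 2020). FedAvg, FedSWE and FedTAS all have this property. We use the space $\ell^2$, in which our dimension-free upper bounds also hold.

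**Theorem 4 (lower bound).** There are universal constants $c_0,c_1>0$ with the following property. Let $m\ge2$, $\kappa\ge2$, $\delta\le1/3$, $P\ge1$ and $\varepsilon\le c_0\Delta/(m\kappa)^2$. Suppose that an algorithm has expected error at most $\varepsilon$ after $T$ rounds on every instance.

1. Under Assumptions 1 and 2, if the algorithm is zero-respecting, then $T\ge c_1\mathcal T\log(\Delta/\varepsilon)$.
2. Under Assumptions 1 and 3, $T\ge\sigma^2/(64\mu ms\delta\varepsilon)$.

The proof in Appendix F adapts the standard constructions of Nesterov (2004), Arjevani and Shamir (2015), and Woodworth and Srebro (2016).

In this parameter range, Theorems 2 and 4 show that the zero-respecting round complexity is

$$
\Theta\Big(\Big[\frac1\delta+\Big(P+\frac1{\delta\sqrt m}\Big)\sqrt\kappa\Big]\log\frac\Delta\varepsilon\Big),
$$

whether availability is known, unknown or adversarially enlarged. Exact oracles are a special case of stochastic ones, so Theorem 3 is also optimal up to logarithms.

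For $P=1$, the proof of part 1 applies to each stationary profile with $\min_ip_i=\delta$. FedTAS is therefore optimal for each such profile separately.

## 7 Conclusion

For smooth strongly convex federated learning, unknown and non-stationary availability has the same round complexity as known availability. The equality holds up to a constant with exact oracles and up to logarithms with stochastic ones. Screening tangent planes lets the server benefit from a uniform sample that it cannot identify. It remains open whether the same rate is possible when the server sees only a sum of $O(d)$-dimensional messages, as under secure aggregation.

## Appendices

We repeatedly use the standard fact that an $L$-smooth function $g$ satisfies

$$
\|\nabla g(x)\|^2\le2L\big(g(x)-\inf g\big). \tag{8}
$$

## A The Hidden Cohort (Lemma 1)

Let $N_i$ count the rounds $t$ of the window with $i\in\mathcal S^t$. These counts are independent of each other and of the past. At least $W-2P$ rounds of the window lie in complete blocks, so

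$$
\mathbb EN_i\ge\delta(W-2P)\ge8\delta P+2q .
$$

If $\nu=1$, then $\Pr(N_i\ge\nu)\ge1-e^{-2q}\ge q$.

If $\nu\ge2$, then $\nu\le2\delta P$, and so $\mathbb EN_i\ge4\nu\ge8$. Since $\operatorname{Var}N_i\le\mathbb EN_i$, Chebyshev's inequality gives

$$
\Pr(N_i<\nu)\le\frac{16}{9\,\mathbb EN_i}<\frac12 .
$$

In both cases, $\pi_i:=\Pr(N_i\ge\nu)\ge q$. Form $S$ by independently retaining each client with $N_i\ge\nu$ with probability $q/\pi_i$. This thinning is used only in the analysis. By independence,

$$
\mathbb E\Big\|\frac1{qm}\sum_{i\in S}v_i-\bar v\Big\|^2=\frac{1-q}{qm^2}\sum_i\|v_i\|^2 .
$$

This proves the lemma. ∎

**Roll calls.** Apply the lemma with $q=1/2$ to $j$ consecutive windows. A roll call of $j\lceil10P+1/\delta\rceil$ rounds then satisfies

$$
\Pr(\text{some client is available fewer than }\nu\text{ times})\le m2^{-j}. \tag{9}
$$

## B Descent Lemma (Lemma 2)

The hypotheses give $\alpha\le1/4$ and $\eta\le1/2$. Put

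$$
G=f-\bar a,\qquad H=\bar a+r,\qquad w=z^+-z,
$$

where $\bar a$ is the average before the update. Then

$$
\Phi=G+H,\qquad\Lambda=2G(x)+H(x)-D,\qquad x^+=y+\alpha w .
$$

**Step 1: the change in the potential.** Steps 3 and 5 of the algorithm give

$$
M^+=(1-\alpha)M+\alpha\bar a+\frac\eta m\sum_{i\in C}\theta_iu_i .
$$

The function $M+r$ is a quadratic with Hessian $\mu I$ and minimizer $z$. Evaluating $M^++r$ at its minimizer $z^+$ therefore yields

$$
D^+=(1-\alpha)\Big(D+\frac\mu2\|w\|^2\Big)+\alpha H(z^+)+\frac\eta m\sum_{i\in C}\theta_iu_i(z^+).
$$

The remaining part of $\Lambda^+$ is

$$
\Phi(x^+)+(f-\bar a^+)(x^+)=2G(x^+)+H(x^+)-\frac1m\sum_{i\in C}\theta_iu_i(x^+).
$$

Subtract $D^+$ and use $H(x^+)\le(1-\alpha)H(x)+\alpha H(z^+)$. This gives

$$
\Lambda^+\le(1-\alpha)\Lambda+2G(x^+)-2(1-\alpha)G(x)-\frac{(1-\alpha)\mu}2\|w\|^2-\frac1m\sum_{i\in C}\theta_ie_i. \tag{10}
$$

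**Step 2: passing to the subset.** By Proposition 1 and (1), $\sum_{i\in C}\theta_ie_i\ge\sum_{i\in S}e_i$. We also have $\frac1m\sum_{i\in S}u_i=q(\bar u+\chi)$ and $q(\alpha+\eta)=2\alpha$. Hence

$$
\frac1m\sum_{i\in C}\theta_ie_i\ge q\bar u(x^+)+q\eta\bar u(z^+)+q\big(\chi(y)+\eta\chi(z)\big)+2\alpha\langle\nabla\chi,w\rangle. \tag{11}
$$

**Step 3: cancelling the unobserved full gradient.** The function $\bar u=\bar h-\bar a$ is the tangent of $G$ at $y$. By smoothness,

$$
2G(x^+)\le2\bar u(x^+)+L\alpha^2\|w\|^2 .
$$

Since $q\eta=\alpha(2-q)$ and $\bar u$ is affine,

$$
2\bar u(x^+)-q\bar u(x^+)-q\eta\bar u(z^+)=(2-q)(1-\alpha)\bar u(x).
$$

Let $B=f(x)-\bar h(x)\ge0$, so that $\bar u(x)=G(x)-B$. Because $q\le1$,

$$
(2-q)\bar u(x)-2G(x)=-qG(x)-(2-q)B\le-q\big(G(x)+B\big).
$$

Substituting these relations and (11) into (10), we obtain

$$
\begin{aligned}
\Lambda^+\le{}&(1-\alpha)\Lambda-(1-\alpha)q\big(G(x)+B\big)-\Big(\frac{(1-\alpha)\mu}2-L\alpha^2\Big)\|w\|^2\\
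&-2\alpha\langle\nabla\chi,w\rangle-q\big(\chi(y)+\eta\chi(z)\big).
\end{aligned} \tag{12}
$$

**Step 4: the remaining terms.** The bracket multiplying $\|w\|^2$ is at least $3\mu/8-\mu/9\ge\mu/4$. By Young's inequality,

$$
-\frac\mu4\|w\|^2-2\alpha\langle\nabla\chi,w\rangle\le\frac{4\alpha^2}\mu\|\nabla\chi\|^2 .
$$

The functions $f_i-a_i$ and $f_i-h_i$ are nonnegative and $L$-smooth, and their difference is $u_i$. Applying (8) to each at $x$ gives

$$
\|\nabla u_i\|^2\le4L\big[(f_i-a_i)(x)+(f_i-h_i)(x)\big].
$$

Thus $G(x)+B\ge\frac1{4Lm}\sum_i\|\nabla u_i\|^2$. Insert both bounds into (12) and use $1-\alpha\ge3/4$ to obtain (6). ∎

## C Round Complexity (Theorem 2)

With the parameters (7), $2q\sqrt\kappa=\max\{1,\sqrt{\kappa/m}\}$. Therefore

$$
K\,(10P+2q/\delta+1)=O\big(\mathcal T\log(2\kappa\Delta/\varepsilon)\big).
$$

For a sufficiently large $C_0$, we thus have $W\ge10P+2q/\delta$. By (9), a sufficiently large $C_0$ also makes the roll call fail with probability at most $\varepsilon/(2\Delta)$. Failure contributes at most $\varepsilon/2$ to the expected error.

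Conditionally on a successful roll call, Lemma 1 and Theorem 1 apply. By (5) and (8), $\Lambda_0\le\kappa\Delta$. The conditional expected error is at most $e^{-\alpha K}\kappa\Delta\le\varepsilon/2$. ∎

## D Stochastic Gradients (Theorem 3)

### D.1 The method

Set $\nu=\lceil\delta P\rceil$, $n=ms\nu$, and

$$
\gamma=\min\Big\{\frac12,\ \frac12\sqrt{\frac m\kappa},\ \frac{\mu n\varepsilon}{72\sigma^2}\Big\},\qquad
\lambda=\frac\mu{4\gamma^2},\qquad
J=\Big\lceil\frac2\gamma\log\frac{4\Delta}\varepsilon\Big\rceil .
$$

The last entry of the minimum is omitted if $\sigma=0$. We have $\lambda\ge L/m$, so $\kappa':=\max\{1,L/\lambda\}\le m$.

Start from $x_0=v_0=x^0$. Phase $j=0,\dots,J-1$ proceeds as follows.

1. Set $c_j=x_j+\gamma(1-\gamma)(v_j-x_j)$.
2. Each client takes $s\nu$ fresh samples, with average loss $\widehat F_i$. Let $\widehat F=\frac1m\sum_i\widehat F_i$ and $\Psi=\widehat F+\frac\lambda2\|\cdot-c_j\|^2$.
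3. Run FedTAS on $\Psi$ from $c_j$, with $f_i=\widehat F_i$ and $\lambda$ in place of $\mu$. Use (7) with $\kappa'$ in place of $\kappa$, and take
$$
W=\lceil10P+2q/\delta\rceil,\qquad K=\big\lceil10\sqrt{\kappa'}\log(16\kappa'^3/\gamma)\big\rceil .
$$
Call the output $x_{j+1}$.
4. Set $v_{j+1}=x_j+(x_{j+1}-x_j)/\gamma$.

A client needs $\nu$ available rounds to compute a tangent of $\widehat F_i$. It joins a cohort only if it finishes within the window, so Lemma 1 applies. For the analysis, we regard all samples as drawn at the start of their phase.

By (9), roll calls of length $\widetilde O(P+1/\delta)$ all succeed except with total probability $\varepsilon/(3\Delta)$. If one fails, the method stops and outputs $x^0$.

We analyze an ideal run in which missing roll-call tangents are supplied for free, and all clients are available after the first failure. The two runs agree unless a roll call fails. Since errors are nonnegative, the real expected error exceeds the ideal one by at most $\varepsilon/3$.

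### D.2 Stability of a proximal step

Condition on the past before phase $j$, and let $\hat x=\arg\min\Psi$. We first show, by a stability argument in the style of Bousquet and Elisseeff (2002), that

$$
\mathbb E\big[F(\hat x)-\widehat F(\hat x)\big]\le\frac{2\sigma^2}{\lambda n}. \tag{13}
$$

If sample $k\in[n]$ belongs to client $i$, put $g_k=F_i-\ell_i(\cdot;\xi_k)$. Then $F-\widehat F=\frac1n\sum_kg_k$.

Let $\tilde x_k$ minimize $\Psi+g_k/n$. This objective replaces sample $k$ by its mean, so $\tilde x_k$ is independent of $\xi_k$. Consequently,

$$
\mathbb Eg_k(\tilde x_k)=0,\qquad\mathbb E\|\nabla g_k(\tilde x_k)\|^2\le\sigma^2 .
$$

Since $\nabla\Psi(\tilde x_k)=-\nabla g_k(\tilde x_k)/n$, strong convexity gives $\|\hat x-\tilde x_k\|\le\|\nabla g_k(\tilde x_k)\|/(\lambda n)$. Smoothness of $F_i$ and convexity of the sample loss now yield

$$
g_k(\hat x)\le g_k(\tilde x_k)+\Big(\frac1{\lambda n}+\frac L{2\lambda^2n^2}\Big)\|\nabla g_k(\tilde x_k)\|^2 .
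$$

Take expectations, use $\lambda n\ge L$, and average over $k$. This proves (13).

For any point $u$ fixed before the phase, $\Psi(\hat x)+\frac\lambda2\|\hat x-u\|^2\le\Psi(u)$ and $\mathbb E\widehat F(u)=F(u)$. With (13), this gives

$$
\mathbb E\Big[F(\hat x)+\frac\lambda2\|\hat x-c_j\|^2+\frac\lambda2\|\hat x-u\|^2\Big]\le F(u)+\frac\lambda2\|u-c_j\|^2+\frac{2\sigma^2}{\lambda n}. \tag{14}
$$

### D.3 The error of the inner solve

Apply Theorem 1 conditionally on the samples, and use $\|\nabla\Psi(c_j)\|\le(L+\lambda)\|c_j-\hat x\|$. Strong convexity and the choice of $K$ give

$$
\mathbb E\|x_{j+1}-\hat x\|^2\le e^{-\alpha K}\Big(1+\frac L\lambda\Big)^2\mathbb E\|c_j-\hat x\|^2\le\frac{\gamma\lambda}{2(L+\lambda)}\,\mathbb E\|c_j-\hat x\|^2. \tag{15}
$$

The function $Q=F-F^\star+\frac\lambda2\|\cdot-u\|^2$ is nonnegative and $(L+\lambda)$-smooth. By smoothness, Young's inequality and (8),

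$$
Q(x_{j+1})\le\Big(1+\frac\gamma2\Big)Q(\hat x)+\Big(1+\frac2\gamma\Big)\frac{L+\lambda}2\|x_{j+1}-\hat x\|^2 .
$$

Combining this with (15) and then (14), we get

$$
\mathbb EQ(x_{j+1})\le\Big(1+\frac\gamma2\Big)\Big[F(u)-F^\star+\frac\lambda2\|u-c_j\|^2+\frac{2\sigma^2}{\lambda n}\Big]. \tag{16}
$$

### D.4 The outer recursion

Let $V_j=F(x_j)-F^\star+\frac\mu8\|v_j-x^\star\|^2$, and choose $u=(1-\gamma)x_j+\gamma x^\star$. Since $x_{j+1}-u=\gamma(v_{j+1}-x^\star)$ and $\lambda\gamma^2=\mu/4$, we have $Q(x_{j+1})=V_{j+1}$. Also,

$$
c_j-u=\gamma\big[(1-\gamma)(v_j-x^\star)+\gamma(x_j-x^\star)\big].
$$

Convexity of the squared norm and strong convexity of $F$ give

$$
\begin{aligned}
\frac\lambda2\|u-c_j\|^2&\le\frac\mu8\big[(1-\gamma)\|v_j-x^\star\|^2+\gamma\|x_j-x^\star\|^2\big],\\
F(u)-F^\star&\le(1-\gamma)\big(F(x_j)-F^\star\big)-\frac\mu2\gamma(1-\gamma)\|x_j-x^\star\|^2 .
\end{aligned}
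$$

Because $\gamma\le1/2$, the right sides sum to at most $(1-\gamma)V_j$. Hence (16) implies

$$
\mathbb EV_{j+1}\le\Big(1-\frac\gamma2\Big)\mathbb EV_j+\frac{3\sigma^2}{\lambda n}.
$$

Since $V_0\le5\Delta/4$,

$$
\mathbb EV_J\le\frac54\Delta e^{-\gamma J/2}+\frac{24\gamma\sigma^2}{\mu n}\le\frac{2\varepsilon}3 .
$$

The real run therefore has expected error at most $\varepsilon$.

It remains to count rounds. We have $2q=1/\sqrt{\kappa'}$ and $\sqrt{\kappa'}\le1+2\gamma\sqrt\kappa$, so a phase lasts $\widetilde O(P+1/\delta+P\gamma\sqrt\kappa)$ rounds. All $J$ phases take

$$
\widetilde O\Big(P\sqrt\kappa+\Big(P+\frac1\delta\Big)\Big(1+\sqrt{\frac\kappa m}+\frac{\sigma^2}{\mu ms\nu\varepsilon}\Big)\Big)
$$

rounds. The inequality $(P+1/\delta)/\nu\le2/\delta$ completes the proof. ∎

## E Convex and Non-Convex Objectives (Corollaries 1 and 2)

**Proof of Corollary 1.** Add $\frac\mu2\|x-x^0\|^2$ to every loss, with $\mu=\varepsilon/R^2$. The new losses are $2L$-smooth, and the initial gap is at most $LR^2/2$. The optimal value increases by at most $\varepsilon/2$. Apply Theorem 3 with accuracy $\varepsilon/2$. ∎

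**Proof of Corollary 2.** We use the standard proximal reduction (see Carmon et al., 2018). Start from $c=x^0$. Given $c$, run FedTAS from $c$ on $\Psi=F+\rho\|\cdot-c\|^2$, with

$$
f_i=F_i+\frac\rho2\|\cdot-c\|^2,\qquad r=\frac\rho2\|\cdot-c\|^2,
$$

and call the output $c^+$. The functions $f_i$ are convex and $2L$-smooth, and $\Psi$ is $3L$-smooth. We treat roll calls as in Appendix D.1.

Let $\Gamma=F(c)-\min\Psi$. By (5) and (8), $\Lambda_0\le3L\Gamma/\rho$. By Lemma 1 and Theorem 1, a phase of

$$
\widetilde O\Big(\frac1\delta+\Big(P+\frac1{\delta\sqrt m}\Big)\sqrt{\frac L\rho}\Big)
$$

rounds ensures $\mathbb E\Psi(c^+)-\min\Psi\le\rho\Gamma/(6L)$. It follows that

$$
\mathbb E\big[F(c)-F(c^+)\big]\ge\frac\Gamma2+\rho\,\mathbb E\|c^+-c\|^2 .
$$

Since $\nabla F(c^+)=\nabla\Psi(c^+)-2\rho(c^+-c)$, inequality (8) gives

$$
\mathbb E\|\nabla F(c^+)\|^2\le2\rho\Gamma+8\rho^2\,\mathbb E\|c^+-c\|^2\le8\rho\,\mathbb E\big[F(c)-F(c^+)\big].
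$$

Run $\lceil16\rho\Delta/\varepsilon^2\rceil$ phases, and return the output of a uniformly random one. Telescoping bounds its expected squared gradient by $\varepsilon^2/2$.

By (9), the roll calls can be made to fail with total probability at most $\varepsilon^2/(4L\Delta)$. On failure we return $x^0$, and $\|\nabla F(x^0)\|^2\le2L\Delta$. This adds at most $\varepsilon^2/2$. ∎

## F Lower Bound (Theorem 4)

For part 1, it suffices to prove the bound separately for each of the three terms of $\mathcal T$. For small $c_0$, the hypothesis on $\varepsilon$ gives

$$
\log\frac\Delta{\kappa\varepsilon}\ge\frac12\log\frac\Delta\varepsilon\ge28 .
$$

**The term $1/\delta$.** Let $p_1^t=\delta$ for all $t$. In one dimension, take $F_1(x)=\frac\mu2x^2-hx$ and $F_i(x)=\frac\mu2x^2$ for $i>1$. Choose $h$ so that the initial gap is $\Delta$.

With probability $(1-\delta)^T\ge e^{-2\delta T}$, client 1 never appears, and the output is $0$. Therefore $T\ge\log(\Delta/\varepsilon)/(2\delta)$.

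**A chain shared by two groups.** Take disjoint groups $\mathcal G_1,\mathcal G_2$ of $g$ clients each. For $x=(x_1,x_2,\dots)\in\ell^2$, let $x_0=h$ be a constant. Define $F_i=f_i+\frac\mu2\|x\|^2$, where

$$
f_i(x)=\frac{L-\mu}4\sum_{\substack{j\ge0\\ j\text{ even}}}(x_j-x_{j+1})^2\quad(i\in\mathcal G_1),\qquad
f_i(x)=\frac{L-\mu}4\sum_{\substack{j\ge1\\ j\text{ odd}}}(x_j-x_{j+1})^2\quad(i\in\mathcal G_2),
$$

and $f_i=0$ for the other clients. Assumption 2 holds. The optimality equations give $x_j^\star=he^{-\psi j}$, where $\psi>0$ satisfies

$$
\psi^2\le2\cosh\psi-2=\frac{2m}{g(\kappa-1)}\le\frac{4m}{g\kappa}.
$$

Choose $h$ so that the initial gap is $\Delta$. Then $\Delta\le\frac L2\|x^\star\|^2$. Any point supported on the first $N$ coordinates has error at least

$$
\frac\mu2e^{-2\psi N}\|x^\star\|^2\ge\frac\Delta\kappa e^{-2\psi N}. \tag{17}
$$

Only $\mathcal G_1$ can reveal a new odd coordinate, and only $\mathcal G_2$ can reveal a new even one. Coordinates are revealed in order. Hence at most one is revealed per round, regardless of local computation. Let $N$ be the number revealed after $T$ rounds.

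**The term $\sqrt{\kappa/m}/\delta$.** Take $g=1$, $\mathcal G_1=\{1\}$ and $p_1^t=\delta$. Then $N$ is at most twice the number of appearances of client 1, so $\mathbb EN\le2\delta T$. By (17) and Jensen's inequality,

$$
\varepsilon\ge\frac\Delta\kappa\exp\Big(-8\delta T\sqrt{\frac m\kappa}\Big).
$$

Therefore $T\ge\frac{\sqrt{\kappa/m}}{8\delta}\log\frac\Delta{\kappa\varepsilon}$.

**The term $P\sqrt\kappa$.** Take $g=\lfloor m/2\rfloor\ge m/3$. If $P\ge2$, make $\mathcal G_1$ available exactly in the first $\lfloor P/2\rfloor$ rounds of each block, and all other clients exactly in the remaining rounds. Assumption 1 holds because $\delta\le1/3$, and $N\le2\lceil T/P\rceil$. If $P=1$, this bound on $N$ holds for any availability.

By (17),

$$
\lceil T/P\rceil\ge\frac{\sqrt\kappa}{14}\log\frac\Delta{\kappa\varepsilon}\ge2 .
$$

Hence $T\ge\frac{P\sqrt\kappa}{28}\log\frac\Delta{\kappa\varepsilon}$. This proves part 1.

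**The noise term.** Let all $p_i^t=\delta$, and take

$$
\ell_i(x;\xi)=\frac\mu2(x-\xi)^2,\qquad\xi\sim\mathcal N(\pm h,\sigma^2/\mu^2),\qquad h^2=16\varepsilon/\mu,
$$

with the same unknown sign at every client. The initial gap is $8\varepsilon\le\Delta$.

Reveal $s$ fresh samples whenever a client is available. The expected number of samples is $ms\delta T$. The Kullback–Leibler divergence between the two transcripts is therefore at most $2ms\delta Th^2\mu^2/\sigma^2$.

If $T\le\sigma^2/(64\mu ms\delta\varepsilon)$, this divergence is at most $1/2$. By Pinsker's inequality, under one of the two signs the output fails to have the correct sign with probability at least $1/4$. Its expected error is then at least $\frac14\cdot\frac{\mu h^2}2=2\varepsilon$, a contradiction. This proves part 2. ∎
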